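# The Decoding Threshold of Generalized Reed–Muller Codes on Memoryless Channels with Distinguishable Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Reed–Muller codes are known to achieve capacity on non-binary channels that have enough symmetry. This paper determines their exact threshold, over any fixed finite field, on every memoryless channel whose inputs have distinct output distributions. No channel symmetry, random coset, or scrambler is required. The average block error probability tends to zero below the threshold and to one above it. Over prime fields, the threshold is the uniform-input mutual information. Over other fields, it is given by an explicit Gaussian formula and can lie far below capacity, even for additive noise. We also find the limiting conditional entropy of the codeword on every memoryless channel and at every rate in $(0,1)$.

## I. Introduction

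Generalized Reed–Muller (GRM) codes [1] consist of the evaluations of low-degree polynomials over a finite field $\mathbb F_q$. In the binary case, they achieve capacity on the erasure channel [2] and on all binary memoryless symmetric channels, in both bit error [3] and block error [4].

For larger fields, Reeves and Pfister [5, Thm. 1] proved that the symbol error rate (SER) vanishes below capacity in two cases. In the first, the channel is symmetric under the affine group of $\mathbb F_q$. In the second, $q$ is prime, the channel is symmetric under translations, and its smallest principal inertia component is positive. Pfister [6, App. C] recently obtained vanishing block error for GRM codes on symmetric non-binary channels.

We remove the symmetry assumptions and identify the rate that takes the place of capacity. Fix $q=p^\ell$ with $p$ prime, and let $W$ be a channel with input alphabet $\mathbb F_q$. Two quantities are attached to each additive subgroup $K\subseteq\mathbb F_q$. The first is
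$$I_K:=I(X;Y\mid X+K),$$
where $X$ is uniform and $Y$ is the output. Thus, $I_s:=I_{\mathbb F_q}$ is the uniform-input mutual information.

The second depends only on the field. Let $\Lambda_K\subseteq\mathbb F_q^\ell$ be the $\mathbb F_q$-span of $\{(x,x^p,\dots,x^{p^{\ell-1}}):x\in K\}$. Let $\nu_K(J)$ be the dimension of the space of vectors in $\Lambda_K$ supported on $J\subseteq\{0,\dots,\ell-1\}$. Let $(Z_0,\dots,Z_{\ell-1})$ be a centered Gaussian vector with
$$\mathbb E[Z_iZ_j]=\frac{p^{|i-j|}+p^{\ell-|i-j|}}{q+1}.\tag{1}$$
Writing $\Phi$ for the standard Gaussian cdf, define
$$\rho_K(R):=\frac1\ell\,\mathbb E\big[\nu_K(\{j:\Phi(Z_j)\le R\})\big],$$
$$R^*(W):=\max\{R\in[0,1]:\rho_K(R)\le I_K\text{ for all }K\}.\tag{2}$$

The *class* $\bar x$ of an input $x$ is the set of inputs with the same output distribution. We say that $W$ has *distinguishable inputs* if all classes are singletons.

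**Theorem 1.** *Let $W$ be any memoryless channel with input alphabet $\mathbb F_q$. Let $\boldsymbol X$ be a uniform codeword of $\mathrm{RM}_q(r,m)$, of length $N=q^m$, and let $\boldsymbol Y$ be the output.*

*(i) If $m\to\infty$ and the rate converges to $R\in(0,1)$, then*
$$\frac1N H(\boldsymbol X\mid\boldsymbol Y)\to\max_K\big(\rho_K(R)-I_K\big).$$

*(ii) For each $R<R^*(W)$, there is a $c>0$ such that, for all large $m$ and all codes of rate at most $R$, the entire vector of classes $(\bar X_v)_v$ can be recovered with error probability at most $\exp(-e^{c\sqrt m})$. If $W$ has distinguishable inputs, this bounds the block-MAP error probability.*

*(iii) If $m\to\infty$ and the rate converges to $R\in(R^*(W),1)$, then the block error probability tends to one and the SER is bounded away from zero.*

Call a group of $\mathbb F_p$-affine permutations of $\mathbb F_q$ *irreducible* if its linear parts have no common invariant subgroup other than $\{0\}$ and $\mathbb F_q$.

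**Corollary 2.** *Suppose that $q$ is prime, or that the symmetry group of $W$ contains an irreducible group. Then $R^*(W)=I_s$. If $W$ also has distinguishable inputs, every GRM sequence with $m\to\infty$ and rate converging to $R\in[0,I_s)$ has vanishing block error probability.*

**Corollary 3.** *Let $\Gamma$ be a group of $\mathbb F_p$-affine permutations of $\mathbb F_q$ that is not irreducible. For every $\epsilon>0$, there is an additive-noise channel that is symmetric under $\Gamma$, has positive smallest principal inertia component, has capacity at least $1/\ell$, and satisfies $R^*(W)\le\epsilon$.*

Corollary 2 contains both cases of [5, Thm. 1]. Corollary 3 shows that the second of those cases becomes false for every non-prime $q$.

The obstruction behind (2) is the subcode of words with all symbols in $K$, whose rate tends to $\rho_K(R)$. We first show that these subcodes are the only obstructions when a random coset is transmitted. We then remove the random coset: after $o(N)$ symbols of side information are revealed, a GRM codeword splits into shorter words that lie in nearly uniform cosets. Finally, a vote over many subspaces turns a vanishing SER into a block error bound.

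*Comparison with prior work.* Bounds of the form $\exp(-e^{c\sqrt m})$ for symmetric channels are due to [4] in the binary case and [6] in the non-binary case. The contributions here are the threshold (2), the entropy formula, and the treatment of asymmetric channels without randomization. Earlier work creates the required symmetry with random maps known to the receiver [5, Cor. 3], [7]. Removing these maps, for finite-state channels, is posed as a problem in [7].

Several ingredients come from elsewhere. Subgroup constraints are familiar from the theory of group codes [8]. Abdelhadi, Sandon, Abbe, and Urbanke [9] found such constraints for two binary RM codes on an additive multiple-access channel. Lemma 6 follows their strategy of decoding one linear functional at a time. It also uses the chain-rule estimate of [4] and the camellia variance bound of [10]. The dimension count in Lemma 5 is a multivariate analogue of the one for subspace subcodes of Reed–Solomon codes [11]. The vote in Lemma 9 builds on the use of Finner's inequality [12] in [6] and on the read-$k$ tail bound [13]. Without channel symmetry, the errors depend on the codeword as well as the noise, and that lemma must also control this dependence.

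*Notation.* We write $[n]=\{0,\dots,n-1\}$, and $|d|$ for the sum of the entries of an integer vector $d$. Unless $\ln$ is written, logarithms and information are in base $q$. For a subgroup $K$, $\dim K$ is its dimension over $\mathbb F_p$. Code positions are points $v\in\mathbb F_q^m$, and $Y_{\sim v}$ omits position $v$. The minimum probability of error in estimating $A$ from $B$ is $\mathrm{SER}(A\mid B)$. Error probabilities are averaged over the codeword, and $q$ and $W$ are fixed in all limits.

## II. Channels

### A. Finite-Input Channels

Let $W_x$ be the output distribution for input $x$, and let $\phi_x$ be its density with respect to $\sum_{x'}W_{x'}$. The vector $(\phi_x(Y))_x$ is a sufficient statistic, so we may assume that the output lies in a probability simplex. In particular, the output can be generated as a function of the input and an independent noise variable.

A permutation $\gamma$ of $\mathbb F_q$ belongs to the *symmetry group* of $W$ if $x\mapsto W_{\gamma x}$ is Blackwell equivalent to $W$. This means that each channel can be simulated by processing the output of the other.

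### B. Subgroup Information

**Lemma 4.** *If the symmetry group of $W$ contains an irreducible group, then $I_K\ge(\dim K/\ell)\,I_s$ for all $K$.*

**Remark 1.** Some hypothesis is needed to recover $\boldsymbol X$ itself in Theorem 1(ii). For example, if $q$ is odd and $W_x=W_{-x}$ for all $x$, the receiver cannot separate $\boldsymbol X$ from $-\boldsymbol X$. We do not determine exactly which channels with non-singleton classes permit recovery of $\boldsymbol X$.

A uniform random shift known to the receiver removes this issue and leaves every $I_K$ unchanged. Indeed, if two inputs of the shifted channel are indistinguishable, their difference generates a subgroup with $I_K=0$, and then $R^*(W)=0$.

## III. Codes

### A. Generalized Reed–Muller Codes and Puncturing

The code $\mathrm{RM}_q(r,m)$ is spanned by the functions $v\mapsto v^d$ on $\mathbb F_q^m$ with $d\in[q]^m$ and $|d|\le r$. Its rate is denoted by $R_q(r,m)$. Put $\mu=(q-1)/2$ and $\sigma^2=(q^2-1)/12$. We use four standard facts [1], [14].

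**(F1)** The code is invariant under invertible affine maps of $\mathbb F_q^m$. Restriction to an $n$-dimensional affine subspace maps it onto $\mathrm{RM}_q(r,n)$, and takes a uniform codeword to a uniform codeword.

**(F2)** The rate is the probability that a sum of $m$ independent uniform elements of $[q]$ is at most $r$. Hence, uniformly in $r$,
$$R_q(r,m)=\Phi\Big(\frac{r-\mu m}{\sigma\sqrt m}\Big)+o(1).$$

**(F3)** If $r=a(q-1)+b\le m(q-1)$ with $0\le b<q-1$, the minimum distance is $(q-b)q^{m-a-1}$. The dual code is $\mathrm{RM}_q(m(q-1)-r-1,m)$. Consequently, if $r=\mu m+O(\sqrt m)$ and $m$ is large, any set of at most $q^{m/3}$ symbols of a uniform codeword is independent and uniform.

**(F4)** List the field as $\omega_0=0,\omega_1,\dots,\omega_{q-1}$. Then
$$B=\{(\omega_{d_0},\dots,\omega_{d_{m-1}}):|d|\le r\}$$
is an information set. This holds because the codewords $\prod_i\prod_{j<d_i}(v_i-\omega_j)$ with $|d|\le r$ have a triangular evaluation matrix on $B$ with nonzero diagonal. For the same reason, if $U$ is a coordinate subspace, then $B\cap U$ is an information set for the restriction to $U$.

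### B. Subgroup Subcodes

Let $\mathcal C_K(r,m)$ be the group of codewords with all symbols in $K$. It contains the constants in $K$. Fact (F1) also holds for these subcodes, since a word on a subspace extends to one that does not depend on the remaining variables.

**Lemma 5.** *If $m\to\infty$ and $R_q(r,m)\to R\in(0,1)$, then*
$$q^{-m}\log|\mathcal C_K(r,m)|\to\rho_K(R).$$
*For $K\ne\{0\}$, the function $\rho_K$ is continuous and strictly increasing on $[0,1]$. Also, $\rho_K(R)\le(\dim K/\ell)R$, with equality for $K=\mathbb F_q$.*

In particular, $0\le R<R^*(W)$ implies $\rho_K(R)<I_K$ for all $K\neq\{0\}$.

**Remark 2.** Let $q=4$. For each subgroup of order two,
$$\rho_K(R)=\tfrac12\,\mathbb P[\max(Z_0,Z_1)\le\Phi^{-1}(R)],$$
where $Z_0$ and $Z_1$ have correlation $4/5$. Expand each input in an $\mathbb F_2$-basis and send the two bits through independent binary symmetric channels of capacities $C_0\le C_1$ bits. The least value of $I_K$ over these subgroups is $C_0/2$.

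Now take $C_1=0.9$ and $C_0=\frac14+\frac{\arcsin(4/5)}{2\pi}\approx0.398$. Then $C_0/2=\rho_K(1/2)$. The capacity is about $0.649$, but the threshold is exactly $1/2$.

## IV. Main Results

The lemmas in this section are proved in Appendix B under the following condition.

**Condition 1.** The codes $\mathrm{RM}_q(r,m)$ form a sequence with $m\to\infty$ and rate converging to $R\in(0,1)$. By (F2), this gives $r=\mu m+O(\sqrt m)$.

### A. Conditional Entropy

We begin with an auxiliary system that uses a random coset. Let $\boldsymbol X$ be uniform on $\mathcal C_K(r,m)$ and let $\boldsymbol D$ be an independent uniform vector in $\mathbb F_q^N$. The word $\boldsymbol X+\boldsymbol D$ is sent through $W$, and the receiver observes $O_v=(D_v,Y_v)$. Define
$$h_K(r,m):=H(\boldsymbol X\mid\boldsymbol O)/N.$$

**Lemma 6.** *Under Condition 1, every subgroup $K$ satisfies*
$$\limsup h_K(r,m)\le\max_{K'\subseteq K}\big(\rho_{K'}(R)-I_{K'}\big).$$

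The next lemma transfers this bound to the system of Theorem 1, which has no random coset.

**Lemma 7.** *Under Condition 1, there are parameters $(r',n)$ with $n\to\infty$ and $R_q(r',n)\to R$ such that*
$$H(\boldsymbol X\mid\boldsymbol Y)/N\le h_{\mathbb F_q}(r',n)+o(1).$$

### B. Symbol Error Rate

**Lemma 8.** *Under Condition 1 with $R<R^*(W)$, we have $\mathrm{SER}(\bar X_0\mid Y_{\sim0})\to0$.*

**Lemma 9.** *There is a $\beta>0$, depending only on $q$, with the following property. Assume Condition 1, and let $t=O(\sqrt m)$ be a nonnegative integer. If $\mathrm{SER}(\bar X_0\mid Y_{\sim0})\to0$ for $\mathrm{RM}_q(r,m-t)$, then for $\mathrm{RM}_q(r,m)$ we eventually have*
$$\mathrm{SER}(\bar X_0\mid Y_{\sim0})\le\exp(-e^{\beta t}).$$

### C. Proof of Theorem 1

*Part (i).* Lemmas 6 and 7 give the upper bound. For the lower bound, reveal $\boldsymbol S=(X_v+K)_v$. Given $\boldsymbol S$, the codeword is uniform on a coset of $\mathcal C_K$. The channel is memoryless and each $X_v$ is uniform, so
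$$I(\boldsymbol X;\boldsymbol Y\mid\boldsymbol S)\le\sum_v I(X_v;Y_v\mid S_v)=NI_K.$$
Hence $H(\boldsymbol X\mid\boldsymbol Y)\ge\log|\mathcal C_K|-NI_K$, and Lemma 5 applies.

*Part (ii).* We may assume $R>0$. Choose $R<R_1<R_2<R^*(W)$. For each $r$, let $n=n(r)$ be the least integer with $R_q(r,n)\le R_1$. Then $n>r/(q-1)$. Applying (F2) at $n$ and $n-1$ shows that $R_q(r,n)\to R_1$ as $r\to\infty$. Set
$$t=\Big\lfloor\frac\sigma\mu\big(\Phi^{-1}(R_2)-\Phi^{-1}(R_1)\big)\sqrt n\Big\rfloor,$$
so that $R_q(r,n-t)\to R_2$. By Lemmas 8 and 9, there is a $c_1>0$ such that, for all large $r$, the class of a symbol of $\mathrm{RM}_q(r,n)$ can be estimated with error at most $\exp(-e^{c_1\sqrt r})$.

Any code $\mathrm{RM}_q(r,m)$ of rate at most $R$ has $m\ge n(r)$. Estimate each $\bar X_v$ from an $n(r)$-dimensional affine subspace through $v$. The probability of at least one error is at most $q^m\exp(-e^{c_1\sqrt r})$. This proves the claim for $r\ge\delta m$, for any fixed $\delta>0$.

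It remains to treat $r<\delta m$. Choose $\delta\le1/4$ small enough that the dimension, which is at most $\binom{m+r}{r}$, is at most $q^{m/4}$. Suppose that codewords $\boldsymbol x,\boldsymbol x'$ have different class vectors. For some class $A$, the function $v\mapsto 1_A(x_v)-1_A(x'_v)$ is nonzero and has degree at most $(q-1)r$. By (F3), the class vectors differ in at least $q^{m-r}\ge q^{3m/4}$ positions.

Let $z<1$ be the largest Bhattacharyya coefficient between distinct distributions $W_x$. By the union bound, maximum-likelihood decoding gives the wrong class vector with probability at most $q^{q^{m/4}}z^{q^{3m/4}}$. For large $m$, this is below the claimed bound.

*Part (iii).* Choose $K$ and $\eta>0$ with $\rho_K(R)>I_K+\eta$. All positions have the same SER, so part (i) and Fano's inequality bound it away from zero.

For block error, put $\phi_x^K=|K|^{-1}\sum_{k\in K}\phi_{x+k}$ and
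$$\imath_v=\log\frac{\phi_{X_v}(Y_v)}{\phi^K_{X_v}(Y_v)}.$$
These variables have mean $I_K$ and are pairwise independent by (F3). They have finite variance, because $\imath_v\le1$ and $\mathbb P[\imath_v<-a]\le q^{-a}$. Thus $\sum_v\imath_v\le N(I_K+\eta)$ with probability $1-o(1)$.

Let $\mathcal C$ be the code and let $\{\mathcal D_{\boldsymbol x}\}$ be disjoint decoding regions. Let $P^K_{\boldsymbol x}$ be the probability measure with density $\prod_v\phi^K_{x_v}$. It depends only on $\boldsymbol x+\mathcal C_K$. The probability of correct decoding is therefore at most
$$o(1)+\frac{q^{N(I_K+\eta)}}{|\mathcal C|}\sum_{\boldsymbol x\in\mathcal C}P^K_{\boldsymbol x}(\mathcal D_{\boldsymbol x})\le o(1)+\frac{q^{N(I_K+\eta)}}{|\mathcal C_K|},$$
which tends to zero by Lemma 5. ∎

### D. Proofs of the Corollaries

*Corollary 2.* When $q$ is prime, the trivial group is irreducible. In both cases, Lemmas 4 and 5 give $\rho_K(I_s)\le(\dim K/\ell)I_s\le I_K$, so $R^*(W)\ge I_s$. The constraint for $K=\mathbb F_q$ gives equality. Now apply Theorem 1(ii). ∎

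To recover [5, Thm. 1], note that the affine group of $\mathbb F_q$ is irreducible and that channel symmetries permute the classes. If the symmetry group is doubly transitive, or transitive of prime degree, then either all classes are singletons or there is only one class. The latter means that the capacity is zero. Transitivity also makes $I_s$ equal to the capacity.

*Corollary 3.* Let $K$ be a nonzero proper subgroup preserved by the linear parts of $\Gamma$. Let the additive noise be $0$ with probability $\eta>0$ and uniform on $K$ otherwise. Its distribution is preserved by those linear parts, so the channel is symmetric under $\Gamma$. The output reveals $X+K$, so the capacity is at least $1/\ell$.

The transition matrix is symmetric with eigenvalues $1$ and $\eta$, so the smallest principal inertia component is $\eta^2$. Finally, $I_K\le\eta$, and Lemma 5 gives $R^*(W)\to0$ as $\eta\to0$. ∎

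## Appendix A: Proofs of Results in Sections II and III

**Proof of Lemma 4.** Put $A=X+K$, $A'=X+K'$, and $S=X+K+K'$. Given $S$, the variables $A$ and $A'$ are independent, so
$$I(A,A';Y\mid S)\ge I(A;Y\mid S)+I(A';Y\mid S).$$
The pair $(A,A')$ is equivalent to $X+(K\cap K')$, and $I_K=I_s-I(X+K;Y)$. Adding $2I(S;Y)$ to both sides therefore gives
$$I_{K+K'}+I_{K\cap K'}\le I_K+I_{K'}.$$
If $x\mapsto Lx+b$ is a symmetry of $W$, then $I_{LK}=I_K$. Apply Lemma 10 to $f(K)=I_K-(\dim K/\ell)I_s$. ∎

**Proof of Lemma 5.** For an $\mathbb F_p$-space $\mathcal A$ of functions $\mathbb F_q^m\to\mathbb F_q$, let $\widehat{\mathcal A}$ be the $\mathbb F_q$-span of the vectors $\iota(f)=(f,f^p,\dots,f^{p^{\ell-1}})$ with $f\in\mathcal A$.

For a basis $(b_i)$ of $\mathbb F_q$ over $\mathbb F_p$, the Moore matrix $(b_i^{p^j})$ is invertible. Hence the $\mathbb F_p$-linear map $\iota$ takes one $\mathbb F_p$-basis of the full function space to an $\mathbb F_q$-basis of its $\ell$-th Cartesian power. It therefore does so for every basis. It follows that $\dim_{\mathbb F_q}\widehat{\mathcal A}=\dim_{\mathbb F_p}\mathcal A$. Since $\mathcal A\mapsto\widehat{\mathcal A}$ preserves sums and dimensions, it also preserves intersections.

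The image of the space of $K$-valued functions is the space of $\Lambda_K$-valued functions. The image of $\mathcal C=\mathrm{RM}_q(r,m)$ is $\prod_j\{f^{p^j}:f\in\mathcal C\}$, by inclusion and equality of dimensions.

Write $d_i=\sum_{k\in[\ell]}d_{i,k}p^k$ in base $p$. Taking the $p$-th power of a monomial function shifts these digits cyclically. So the $j$-th factor of the product is spanned by the monomials $v^d$ with
$$\deg_j(d):=\sum_{i\in[m]}\sum_{k\in[\ell]}p^k\,d_{i,(k+j)\bmod\ell}\le r.$$
A vector-valued function $\sum_d g_dv^d$ takes its values in $\Lambda_K$ exactly when every coefficient $g_d$ lies in $\Lambda_K$. Intersecting the two images gives
$$\dim_{\mathbb F_p}\mathcal C_K(r,m)=\sum_{d\in[q]^m}\nu_K(\{j:\deg_j(d)\le r\}).\tag{3}$$

For uniform $d$, the digits are independent and uniform on $[p]$. Each $\deg_j(d)$ has mean $\mu m$. Two of these degrees whose indices differ by $j\in[\ell]$ have covariance
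$$m\,\frac{p^2-1}{12}\sum_{k\in[\ell]}p^k\,p^{(k+j)\bmod\ell}=m\sigma^2\,\frac{p^j+p^{\ell-j}}{q+1}.$$
By the multivariate central limit theorem, the normalized degrees converge to the Gaussian vector in (1). Dividing (3) by $\ell q^m$ and using (F2) proves the limit.

Continuity holds because each $\Phi(Z_j)$ is uniform. The function $\nu_K$ is monotone, with $\nu_K(\emptyset)=0$ and $\nu_K([\ell])=\dim K$. The all-ones vector is an eigenvector of (1) with positive eigenvalue, so its multiples lie in the support of $Z$. Thus, for $R<R'$, all $\Phi(Z_j)$ lie in $(R,R')$ with positive probability. This gives strict monotonicity. Also, $\nu_{\mathbb F_q}(J)=|J|$, so $\rho_{\mathbb F_q}(R)=R$.

Finally, $\mathcal C_K\cap\mathcal C_{K'}=\mathcal C_{K\cap K'}$ and $\mathcal C_K+\mathcal C_{K'}\subseteq\mathcal C_{K+K'}$. Hence
$$f(K)=(\dim K/\ell)\log|\mathcal C|-\log|\mathcal C_K|$$
is submodular. It is invariant under multiplication by $\mathbb F_q^*$, so Lemma 10 gives $f\ge0$. Passing to the limit proves the last inequality. ∎

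## Appendix B: Proofs of Results in Section IV

**Proof of Lemma 6.** We use induction on $\dim K$, starting from $h_{\{0\}}=0$. Let $t=\lceil m^{1/4}\rceil$ and $n=m-t$, so that $R_q(r,n)\to R$.

Consider the random-coset system for $\mathcal C_K(r,n)$. For a nontrivial character $\chi$ of $K$, the conditional mean $\mathbb E[\chi(X_0)\mid O_{\sim0}]$ is given by
$$\theta_\chi(\boldsymbol d,\boldsymbol y)=\frac{\sum_{\boldsymbol x}\chi(x_0)\prod_{v\ne0}\phi_{x_v+d_v}(y_v)}{\sum_{\boldsymbol x}\prod_{v\ne0}\phi_{x_v+d_v}(y_v)},$$
where the sums run over $\mathcal C_K(r,n)$ and $0/0=0$. Changing the summation variable shows that
$$\theta_\chi(\boldsymbol d-\boldsymbol x,\boldsymbol y)=\chi(x_0)\,\theta_\chi(\boldsymbol d,\boldsymbol y)\quad\text{for all }\boldsymbol x\in\mathcal C_K(r,n).\tag{4}$$
Set $a_\chi=\mathbb E|\theta_\chi|^2$. For each code in the sequence, one of two cases holds.

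*Case 1: $a_\chi\le1/t$ for every nontrivial $\chi$.* Jensen's inequality and Parseval's identity give
$$I(X_0;O_{\sim0})\le\log\Big(1+\sum_{\chi\ne1}a_\chi\Big)\le\log(1+q/t).$$
By transitivity, this holds at every position. Moreover, $I(X_v;O_v)=I_K$, because given $D_v$ the channel input is uniform on $D_v+K$. The chain rule and data processing now give, for the shorter code,
$$I(\boldsymbol X;\boldsymbol O)=\sum_v\big(I_K-I(O_v;O_{<v})\big)\ge q^n\big(I_K-\log(1+q/t)\big).$$
Partition $\mathbb F_q^m$ into parallel $n$-dimensional affine subspaces. Subadditivity of entropy and Lemma 5 yield
$$h_K(r,m)\le h_K(r,n)\le\rho_K(R)-I_K+o(1).$$

*Case 2: $a_\chi>1/t$ for some nontrivial $\chi$.* Return to the code of length $q^m$. Identify each $n$-dimensional linear subspace $U$ linearly with $\mathbb F_q^n$, and let $\theta_U$ be $\theta_\chi$ applied to $O_{U\setminus\{0\}}$. By (4),
$$\theta_U=\chi(X_0)\,\eta_U,\qquad \eta_U:=\theta_\chi(X_U+D_U,Y_U).$$
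The pairs $(X_v+D_v,Y_v)$ are i.i.d., and $\eta_U$ depends only on those with $v\in U\setminus\{0\}$. Also, $|\eta_U|\le1$ and $\mathbb E\eta_U=\mathbb E[\chi(X_0)^{-1}\theta_U]=a_\chi$.

A uniform $U$ contains a given nonzero point with probability at most $q^{-t}$. Lemma 11 therefore gives
$$\mathbb E\big|\operatorname{avg}_U\theta_U-a_\chi\chi(X_0)\big|^2\le q^{-t}.$$
Distinct $p$-th roots of unity are at least $4/p$ apart. By Chebyshev's inequality, rounding $a_\chi^{-1}\operatorname{avg}_U\theta_U$ to the nearest root recovers $\chi(X_0)$ with error probability at most $p^2t^2q^{-t}=o(1)$. Transitivity and Fano's inequality give $H((\chi(X_v))_v\mid\boldsymbol O)=o(N)$.

Given $(\chi(X_v))_v$, the codeword is uniform on a coset of $\mathcal C_{\ker\chi}(r,m)$. A representative of this coset can be absorbed into the uniform vector $\boldsymbol D$. Hence
$$h_K(r,m)\le h_{\ker\chi}(r,m)+o(1).$$

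The error terms in both cases are uniform in $\chi$. Since $\ker\chi$ is a proper subgroup of $K$, the induction is complete. ∎

**Proof of Lemma 7.** Set
$$k=\lceil m^{2/3}\rceil,\qquad n=m-k,\qquad r'=\lceil r-\mu k+m^{2/5}\rceil.$$
For large $m$, we have $0\le r'\le r$. Furthermore,
$$R_q(r',n)\to R,\qquad R_q(r,n)\to1,\qquad R_q(r-r',k)\le\frac{k\sigma^2}{m^{4/5}}\to0.\tag{5}$$
The first two limits follow from (F2), and the third from Chebyshev's inequality.

Write $v=(u,w)\in\mathbb F_q^k\times\mathbb F_q^n$ and expand
$$X_{(u,w)}=\sum_{e\in[q]^n}A_e(u)\,w^e,\qquad A_e\in\mathrm{RM}_q(r-|e|,k),$$
where a code of negative order is $\{0\}$. Let $T=(A_e)_{|e|>r'}$. By (5),
$$H(T)\le q^n q^kR_q(r-r',k)=o(N).$$

Let $\mathcal C'=\mathrm{RM}_q(r',n)$. For each $u$, the slice $\boldsymbol X^u=(X_{(u,w)})_w$ is uniform on $\mathrm{RM}_q(r,n)$, and $T$ determines its coset modulo $\mathcal C'$. For $\boldsymbol d\in\mathbb F_q^{q^n}$, let $F(\boldsymbol d)$ be the conditional entropy of a uniform word of $\boldsymbol d+\mathcal C'$ given its output through $W$. Then
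$$H(\boldsymbol X\mid\boldsymbol Y)\le H(T)+\sum_uH(\boldsymbol X^u\mid\boldsymbol Y^u,\boldsymbol X^u+\mathcal C')=o(N)+q^k\,\mathbb EF(\boldsymbol X^0).\tag{6}$$

Suppose that $\boldsymbol d$ and $\boldsymbol d'$ agree outside a set $S$. After the outputs in $S$ are deleted, both shifts give the same conditional entropy for the underlying word of $\mathcal C'$. Restoring those outputs lowers this entropy by an amount between $0$ and $|S|$. Hence $|F(\boldsymbol d)-F(\boldsymbol d')|\le|S|$.

Now keep the symbols of $\boldsymbol X^0$ on an information set of $\mathrm{RM}_q(r,n)$, and replace the others by independent uniform symbols. The result is a uniform vector $\boldsymbol D$, and $\mathbb EF(\boldsymbol D)=q^nh_{\mathbb F_q}(r',n)$. Thus
$$\mathbb EF(\boldsymbol X^0)\le q^n\big(h_{\mathbb F_q}(r',n)+1-R_q(r,n)\big).$$
Substituting into (6) and using (5) proves the lemma. ∎

**Proof of Lemma 8.** Erase each output independently with probability $\tau$. This replaces $I_K$ by $(1-\tau)I_K$. Choose $\tau>0$ so that $\rho_K(R)\le(1-\tau)I_K$ for all $K$. If $E$ is the erased set, Lemmas 6 and 7 give $H(\boldsymbol X\mid Y_{E^c},E)=o(N)$.

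For $v\notin A$, the quantity $I(X_v;Y_v\mid Y_A)=I_s-I(Y_v;Y_A)$ is nonincreasing in $A$. The chain rule and transitivity therefore give
$$\tau N\,I(X_0;Y_0\mid Y_{\sim0})\le I(\boldsymbol X;Y_E\mid Y_{E^c},E)=o(N).\tag{7}$$

Let $\Delta>0$ be the least total variation distance between distinct distributions $W_x$. For an input pmf $\pi$, Pinsker's inequality and the triangle inequality show that the mutual information through $W$ is at least
$$\frac1{2\ln q}\sum_{x,x'}\pi_x\pi_{x'}\,\mathrm{TV}(W_x,W_{x'})^2\ge\frac{\Delta^2}{2\ln q}\Big(1-\max_x\pi(\bar x)\Big).$$
Take $\pi$ to be the posterior of $X_0$ given $Y_{\sim0}$ and average. Together with (7), this proves the claim. ∎

**Proof of Lemma 9.** Fix $\beta\in(0,1/4]$ small enough that the set
$$L=\{v\in\mathbb F_q^m:1\le\mathrm{wt}(v)<\beta m\}$$
has at most $q^{m/4}$ elements, where $\mathrm{wt}$ is Hamming weight. For large $m$, we have $r\ge(q-1)m/4$, so $L\cup\{0\}$ lies in the information set $B$ of (F4).

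*The estimator.* Put $M=\lceil e^{\beta t}\rceil=e^{O(\sqrt m)}$. There are invertible linear maps $g_1,\dots,g_M$ for which the sets $g_iL$ are disjoint. To find them, identify $\mathbb F_q^m$ with $\mathbb F_{q^m}$ and choose nonzero multipliers greedily. Each choice excludes at most $|L|^2\le q^{m/2}$ later choices.

For each $t$-element set $S\subseteq[m]$, let $U_S=\{v:v_j=0\text{ for all }j\in S\}$. The outputs on $g_iU_S\setminus\{0\}$ give an estimate of $\bar X_0$. By (F1) and the hypothesis, each such estimate has error probability $\epsilon=o(1)$. Take the plurality vote over all pairs $(i,S)$. It can fail only on the event $\mathcal E$ that at least half of the estimates are wrong. We may assume that $\mathcal E$ has positive probability, and hence that $\epsilon>0$.

Generate $Y_v$ from $X_v$ and a noise variable $G_v$, where the $G_v$ are i.i.d. and independent of $\boldsymbol X$. Put $\xi_0=X_0$ and $\xi_v=(X_v,G_v)$ for $v\ne0$. Let $P$ be the law of $\boldsymbol\xi$, and let $Q=P(\cdot\mid\mathcal E)$. Measuring relative entropy in nats, define
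$$\kappa=\mathrm{KL}(Q\|P)=\ln\frac1{P(\mathcal E)},\qquad\kappa(A)=\mathrm{KL}(Q_{\xi_A}\|P_{\xi_A}).$$

*Lower bound.* An event with probability $\epsilon$ under $P$ and probability $a$ under $Q$ forces relative entropy at least $a\ln(1/\epsilon)-\ln2$. Under $Q$, the estimates have average error probability at least $1/2$. Hence
$$\operatorname{avg}_{i,S}\kappa(g_iU_S)\ge\tfrac12\ln(1/\epsilon)-\ln2.\tag{8}$$

*Points of large weight.* Let $\xi'_v=\xi_v$ for $v\in B$ and $\xi'_v=G_v$ otherwise. By (F4), these variables are independent under $P$, and $\xi_{U_S}$ is a function of $\xi'_{U_S}$. A point outside $L\cup\{0\}$ belongs to a fraction at most $(1-\beta)^t\le e^{-\beta t}$ of the subspaces $U_S$.

Apply Lemma 12 to $\boldsymbol\xi'$ with the common block $\xi'_{L\cup\{0\}}=\xi_{L\cup\{0\}}$. That lemma places no symmetry requirement on $Q$, and $P$ is invariant under every $g_i$. The same argument therefore applies in each coordinate system, giving
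$$\operatorname{avg}_S\kappa(g_iU_S)\le\kappa(g_iL\cup\{0\})+e^{-\beta t}\kappa\quad\text{for every }i.\tag{9}$$

*Points of small weight.* The disjoint sets $\{0\},g_1L,\dots,g_ML$ contain at most $1+Mq^{m/4}\le q^{m/3}$ points in total. By (F3), the corresponding blocks of $\boldsymbol\xi$ are independent under $P$. A second application of Lemma 12 gives
$$\operatorname{avg}_i\kappa(g_iL\cup\{0\})\le\kappa(\{0\})+\kappa/M\le\ln q+e^{-\beta t}\kappa.\tag{10}$$

Combining (8)–(10), we obtain
$$2e^{-\beta t}\kappa\ge\tfrac12\ln(1/\epsilon)-\ln(2q).$$
The right side is eventually at least $2$. Thus $P(\mathcal E)=e^{-\kappa}\le\exp(-e^{\beta t})$. ∎

## Appendix C: Auxiliary Results

The following three facts are known, and short proofs are included for completeness. The second is the variance bound underlying [10], and the third is the form of Shearer's inequality underlying [6] and [13].

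**Lemma 10.** *Let $f$ be a real function on the subgroups of $\mathbb F_q$ satisfying $f(K+K')+f(K\cap K')\le f(K)+f(K')$. Suppose that $f$ is invariant under the linear parts of an irreducible group and that $f(\{0\})=f(\mathbb F_q)=0$. Then $f\ge0$.*

*Proof.* The inequality shows that the minimizers of $f$ are closed under intersection. The smallest minimizer is therefore invariant, so it is $\{0\}$ or $\mathbb F_q$. ∎

**Lemma 11.** *Let $(\xi_i)$ be finitely many independent variables. Consider a distribution on index sets $A$ under which each index is included with probability at most $\lambda$. If $\eta_A$ is a function of $\xi_A$ with $|\eta_A|\le1$, then $\operatorname{Var}(\operatorname{avg}_A\eta_A)\le\lambda$.*

*Proof.* Write $\eta_A=\sum_{S\subseteq A}\eta_{A,S}$ for the orthogonal Hoeffding decomposition, and put $\eta_{A,S}=0$ for $S\not\subseteq A$. For nonempty $S$, the Cauchy–Schwarz inequality gives
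$$\|\operatorname{avg}_A\eta_{A,S}\|_2^2\le\mathbb P[S\subseteq A]\,\operatorname{avg}_A\|\eta_{A,S}\|_2^2\le\lambda\operatorname{avg}_A\|\eta_{A,S}\|_2^2.$$
Now sum over $S$. ∎

**Lemma 12.** *Let $\xi_*,\xi_1,\dots,\xi_k$ be independent under $P$, and let $Q$ be another law for them. Consider a distribution on sets $A\subseteq\{1,\dots,k\}$ under which each index is included with probability at most $\lambda$. Then*
$$\operatorname{avg}_A\mathrm{KL}(Q_{\xi_*,\xi_A}\|P_{\xi_*,\xi_A})\le\mathrm{KL}(Q_{\xi_*}\|P_{\xi_*})+\lambda\,\mathrm{KL}(Q\|P).$$

*Proof.* Let $\delta_i=\mathbb E_Q\,\mathrm{KL}(Q_{\xi_i\mid\xi_*,\xi_{<i}}\|P_{\xi_i})\ge0$. The chain rule gives $\sum_i\delta_i\le\mathrm{KL}(Q\|P)$. By convexity, conditioning on fewer of the preceding variables cannot increase $\delta_i$. A second use of the chain rule bounds the term for $A$ by $\mathrm{KL}(Q_{\xi_*}\|P_{\xi_*})+\sum_{i\in A}\delta_i$. Averaging over $A$ finishes the proof. ∎
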